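\documentclass[12pt,reqno]{amsart}
\usepackage{amsthm,amsmath,amssymb,fullpage,times}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\mG}{\mathcal{G}}
\newcommand{\mH}{\mathcal{H}}
\newcommand{\mP}{\mathcal{P}}
\newcommand{\mQ}{\mathcal{Q}}
\newcommand{\mR}{\mathfrak{R}}
\newcommand{\mone}{\mathbf{1}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\sgn}{sign}
\renewcommand{\hat}{\widehat}
\allowdisplaybreaks

\title{The Minimax Rate of Perfect Classification for Functional Data}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
The Delaigle--Hall condition involves only a mean difference and a covariance, and it guarantees that two populations of curves can be classified with error tending to zero. We determine how many curves this takes when the shape of the distribution is unrestricted. For every mean difference and covariance satisfying the condition, and every moment order $q\ge2$, we find the minimax misclassification error up to a factor depending only on $q$. The rate is an explicit function of the two sequences in the condition, it is always slower than $1/n$, and one classifier without tuning parameters attains it. For polynomially decaying coefficients we also find the sharp rates under three further assumptions. Bounded entropy leaves the rate polynomial, which disproves the exponential bound stated by Wakayama and Imaizumi (2024). Sub-Gaussian tails give a power of $\log n$ divided by $n$. An anti-concentration condition removes the barrier at $1/n$.
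\end{abstract}

\maketitle

\section{Introduction}

In functional classification, the label of a random curve is predicted from $n$ labelled curves. The infinite dimension of the data can make this task easier. Delaigle and Hall (2012) showed that linear rules have arbitrarily small error when
\[
\sum_{j\ge1}\mu_j^2/\theta_j=\infty,
\]
where the $\theta_j$ are the covariance eigenvalues and the $\mu_j$ are the coefficients of the mean difference. This is called \textit{perfect classification}. For Gaussian curves it reflects the mutual singularity of the two laws (Berrendero et al., 2018). By Chebyshev's inequality, however, it needs only second moments.

The practical value of the phenomenon depends on the sample size it requires. General functional classification has logarithmic minimax rates (Meister, 2016). Wakayama and Imaizumi (2024) asked whether the Delaigle--Hall condition itself forces fast convergence, without Gaussianity. For curves in a set of bounded entropy, they stated an excess error bound of $2\exp(-\beta n)$ for a kernel classifier. Other minimax results for curves, such as Gadat et al.\ (2020) and Wang et al.\ (2021), concern Gaussian models with positive Bayes error.

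We answer this question for every pair of sequences $(\mu_j)$ and $(\theta_j)$ satisfying the condition. Under a moment bound of order $q\ge2$, with unknown eigenfunctions, the minimax error has order
\begin{equation}\label{eq:rate}
r_n=\inf_{0<\kappa\le\theta_1}\left\{\Big(\sum_{j}\frac{\mu_j^2}{\theta_j\vee\kappa}\Big)^{-q/2}+\frac1n\sum_j\Big(1\wedge\frac{\theta_j}{\kappa}\Big)^2\right\}.
\end{equation}
No decay or spacing of the eigenvalues is assumed, and no logarithmic factor is lost. For $q=2$, this is the best error that can be guaranteed from the means and the covariance alone.

We then ask which further assumptions give faster convergence. Let $\theta_j\asymp j^{-\alpha}$ and $\sum_{j\le M}\mu_j^2/\theta_j\asymp M^a$, so that $r_n\asymp n^{-aq/(aq+2)}$. Under bounded entropy the sharp rate is still polynomial, and a single distribution witnesses this. Hence the exponential bound above does not hold as stated. Under sub-Gaussian tails the sharp rate is $(\log n)^b/n$, with an explicit $b>0$. If instead the noise is required to be spread out in every direction, the sharp rate is $n^{-aq/2}$.

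Several results from learning theory are close to ours. Sabato et al.\ (2013) bound the sample complexity of margin-error minimization, up to logarithms and at a fixed error level, by a dimension in which small eigenvalues count linearly. Squared eigenvalues appear in the Gaussian mixture bounds of Minsker et al.\ (2021), where the mean difference is constrained only in norm. For bounded data and $q=2$, the exponents of $n$ in our entropy upper bound match those of Jun et al.\ (2019) for noiseless kernel regression, who ask for lower bounds. None of these works gives the rate at a prescribed mean and covariance.

The proof has two main parts. For the upper bound, we build linear rules from sparse combinations of independent training curves and bound their complexity on each fixed event. A vote then gives the sharp rate, by an adaptation of the level-set argument of Aden-Ali et al.\ (2024). For the lower bound, we hide the high-frequency part of the mean difference in a rare subpopulation.

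Section \ref{sec:pre} describes the setting and the classifier. Section \ref{sec:main} states the results and outlines the proof. Section \ref{sec:conc} concludes. Full proofs are in the appendices.

\subsection{Notation}
We write $\ip{\cdot}{\cdot}$ and $\|\cdot\|$ for the inner product and norm of $L^2[0,1]$. For a positive semidefinite operator $C$, put $\|w\|_C^2=\ip{w}{Cw}$. For a real random variable $T$, put $\|T\|_{L^q}=(E|T|^q)^{1/q}$. The empirical measure is $P_n$. The covering number of a set $\mathcal X$ by balls of radius $\varepsilon$ is $\mathcal N(\varepsilon,\mathcal X)$. The symbols $\vee$ and $\wedge$ denote maximum and minimum, and $\lesssim$ and $\asymp$ denote inequality and equality up to constant factors.

\section{Preliminary}\label{sec:pre}

\subsection{Problem Setting}
We observe independent copies $Z_i=(X_i,Y_i)$, $i\le n$, of a pair $Z=(X,Y)\sim P$ in $L^2[0,1]\times\{-1,1\}$. Write
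\[
X=\bar\mu+Y\mu+\xi,\qquad E[\xi\mid Y]=0,
\]
so that $\mu$ is half the difference of the class means. The law of $\xi$ may depend on $Y$, and the class probabilities are arbitrary. The misclassification error of a function $f$ is $R(f)=P(Yf(X)\le0)$. The minimax error over a family $\mP$ is
\[
\mR_n(\mP)=\inf_{\tilde f_n}\sup_{P\in\mP}E\,R(\tilde f_n),
\]
where the infimum is over all classifiers computed from the sample. The Bayes error is zero in all our families, so this is also the minimax excess error.

\subsection{Methodology: Voting Classifier}
Take disjoint subsamples $J_1,I_1,\dots,J_9,I_9,I_0$, each of size $\lfloor n/19\rfloor$. As in Balcan et al.\ (2008), we use inner products with training curves as features. For $l\le9$ and $1\le s\le n$, consider
\begin{equation}\label{eq:class}
f(x)=c_0+\sum_{j\in J_l}c_j\ip{X_j}{x},\qquad \|c\|_{(s)}=\Big(\sum_{j\in J_l}|c_j|\Big)\vee\Big(s\max_{j\in J_l}|c_j|\Big).
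\end{equation}
For $0\le m\le n$, let $f_{l,s,m}$ minimize $\|c\|_{(s)}$ subject to $\#\{i\in I_l:Y_if(X_i)<1\}\le m$. Set $f_{l,s,m}=0$ if this is infeasible. Ties are always broken by a fixed measurable rule.

For an integer vector $\iota=(s,m_1,\dots,m_9)$, put $|\iota|=s+m_1+\dots+m_9$ and form the vote $g_\iota=\sum_{l=1}^9\sgn f_{l,s,m_l}$. Our classifier is $\hat f_n=g_{\hat\iota}$, where $\hat\iota$ minimizes
\[
\#\{i\in I_0:Y_ig_\iota(X_i)\le0\}+|\iota|.
\]
It uses no knowledge of the distribution.

\section{Main Result on Convergence of Misclassification Error}\label{sec:main}

\subsection{Delaigle--Hall Condition for Perfect Classification}
Let $C$ be a positive semidefinite trace-class operator with eigenvalues $\theta_1\ge\theta_2\ge\cdots$ and eigenfunctions $\phi_j$. Let $C\vee\kappa$ be the operator obtained by raising all eigenvalues below $\kappa$, including zero, to $\kappa$. Define a regularized squared distance and an effective dimension by
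\[
D(\kappa)=\ip{\mu}{(C\vee\kappa)^{-1}\mu},\qquad d(\kappa)=\sum_j(1\wedge\theta_j/\kappa)^2.
\]
Both are continuous and non-increasing in $\kappa>0$.

\begin{definition}[Delaigle--Hall condition]
The pair $(\mu,C)$ satisfies the Delaigle--Hall condition if $D(\kappa)\to\infty$ as $\kappa\to0$.
\end{definition}

If $C$ is strictly positive and $\mu_j=\ip{\mu}{\phi_j}$, this says that $\sum_j\mu_j^2/\theta_j=\infty$. The rate \eqref{eq:rate} is then the infimum of $D(\kappa)^{-q/2}+d(\kappa)/n$.

\subsection{Conditions}
The main theorem needs one assumption. Fix $q\in[2,\infty)$.

\begin{assumption}[Moment Bound]\label{as:mom}
$\|\ip{w}{\xi}\|_{L^q}\le\|w\|_C$ for all $w$.
\end{assumption}

For $q=2$ this always holds with $C$ equal to the covariance of $\xi$. For $q>2$, the operator $C$ is an upper bound on the noise and need not be comparable to its covariance.

Let $\mP_q(\mu,C)$ consist of all $P$ for which, for some orthogonal operator $U$, the half mean difference is $U\mu$ and Assumption \ref{as:mom} holds with $UCU^*$. Thus $(\mu_j)$ and $(\theta_j)$ are fixed, while the eigenfunctions and the shape of the noise are unknown.

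We also study three additional conditions, with a constant $K\ge1$. The first is the entropy condition of Meister (2016) and Wakayama and Imaizumi (2024), with exponent $\gamma>0$.

\begin{assumption}[Covering Bound]\label{as:cov}
The support $\mathcal X$ of $X$ satisfies $\log\mathcal N(\varepsilon,\mathcal X)\le K\varepsilon^{-\gamma}$ for $0<\varepsilon\le1$.
\end{assumption}

\begin{assumption}[Sub-Gaussian Tails]\label{as:sg}
$\|\ip{w}{\xi}\|_{L^r}\le\sqrt{r/2}\,\|w\|_C$ for all $w$ and all $r\ge2$.
\end{assumption}

\begin{assumption}[Anti-Concentration]\label{as:anti}
$P(|\ip{w}{X}-u|\ge\|w\|_C/K,\ Y=y)\ge1/K$ for all $w$, all $u\in\R$ and $y=\pm1$.
\end{assumption}

Assumption \ref{as:anti} is a small-ball condition of the kind used by Mendelson (2015). By the Paley--Zygmund inequality, it holds for some $K$ if Assumption \ref{as:mom} holds with $q>2$ and both class covariances dominate a positive multiple of $C$.

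\subsection{Convergence Result}

\begin{theorem}\label{thm:main}
For each $q\ge2$ there is a constant $A_q$ with the following property. Let $C$ be strictly positive, and let $(\mu,C)$ satisfy the Delaigle--Hall condition. Then
\[
A_q^{-1}r_n\ \le\ \mR_n(\mP_q(\mu,C))\ \le\ \sup_{P\in\mP_q(\mu,C)}E\,R(\hat f_n)\ \le\ A_qr_n .
\]
The upper bound holds for all $n\ge19$, and the lower bound for all $n\ge n_0(\mu,C,q)$. The lower bound already holds for balanced classes and symmetric noise independent of $Y$. For $q=2$, the noise may also be required to have covariance exactly $UCU^*$.
\end{theorem}

Thus reaching an error of order $\epsilon$ takes of order $d(\kappa_\epsilon)/\epsilon$ curves, where $D(\kappa_\epsilon)=\epsilon^{-2/q}$. Monotonicity gives $nr_n\ge nD(\kappa)^{-q/2}\wedge d(\kappa)$ for every $\kappa$. Hence $nr_n\to\infty$ for every $(\mu,C)$ in the theorem.

\begin{example}[Decaying Coefficients]\label{ex:poly}
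Let $\theta_j\asymp j^{-\alpha}$ and $|\mu_j|\asymp j^{-\beta}$, with $\alpha>1$ and $\beta>1/2$. Put $a=\alpha+1-2\beta$, so that the Delaigle--Hall condition reads $a\ge0$. For $a>0$ we have $D(\kappa)\asymp\kappa^{-a/\alpha}$ and $d(\kappa)\asymp\kappa^{-1/\alpha}$, and so $r_n\asymp n^{-aq/(aq+2)}$. For $a=0$ we have $r_n\asymp(\log n)^{-q/2}$. A constant shift of noise with Brownian covariance has $a=1$, and its minimax error under second moments has order $n^{-1/2}$.
\end{example}

To compare the additional conditions, fix $\alpha>1$ and $0<a<\alpha$. Let $\mQ_q$ consist of all $P$ that satisfy Assumption \ref{as:mom} with some $C$ such that
\begin{equation}\label{eq:poly}
\theta_j\le Kj^{-\alpha}\quad(j\ge1),\qquad D(\kappa)\ge K^{-1}\kappa^{-a/\alpha}\quad(0<\kappa\le1).
\end{equation}
Superscripts cov, sg and ac denote the subfamilies that also satisfy Assumption \ref{as:cov}, \ref{as:sg} and \ref{as:anti}, respectively, with the same $C$.

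\begin{theorem}\label{thm:poly}
Let $K$ be sufficiently large in terms of $\alpha,a,q,\gamma$. As $n\to\infty$,
\begin{align*}
\text{\rm(i)}\quad&\mR_n(\mQ_q)\asymp n^{-aq/(aq+2)},\\
\text{\rm(ii)}\quad&\mR_n(\mQ_2^{\rm cov})\asymp\rho_n:=\begin{cases}n^{-a/(a+1)},&\alpha>a+1,\\ \{n(\log n)^{2/\gamma}\}^{-a/\alpha},&\alpha\le a+1,\end{cases}\\
\text{\rm(iii)}\quad&\mR_n(\mQ_2^{\rm sg})\asymp\frac{(\log n)^b}{n},\qquad b=\Big(\frac1a-\frac1\alpha\Big)\vee\frac{\alpha}{a(\alpha+1)},\\
\text{\rm(iv)}\quad&\mR_n(\mQ_q^{\rm ac})\asymp n^{-aq/2}.
\end{align*}
\end{theorem}

The lower bound in (ii) does not need the distribution to change with $n$.

\begin{proposition}\label{prop:fixed}
There is a family $\{P_\sigma\}\subset\mQ_2^{\rm cov}$, not depending on $n$, with strictly positive covariances and the following properties.

{\rm(a)} Every sequence of classifiers has $\limsup_nE\,R(\tilde f_n)/\rho_n>0$ under some $P_\sigma$.

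{\rm(b)} Every classifier that uses the curves only through their inner products has $E\,R(\tilde f_n)\gtrsim\rho_n$ under every $P_\sigma$.
\end{proposition}

\begin{remark}[Exponential Convergence]\label{rem:exp}
Part (b) covers penalized logistic regression with a Gaussian kernel, for any bandwidth and penalty. The distributions $P_\sigma$ satisfy the hypotheses of Theorem 1 of Wakayama and Imaizumi (2024, arXiv version), so they contradict its exponential bound. That proof treats the sign of the limiting discriminant as a Lipschitz function. This fails when the class supports touch, as they do here. Exponential convergence does hold under other hypotheses: under \eqref{eq:poly} and Assumptions \ref{as:sg} and \ref{as:anti} together, the classifier used for (iv) has expected error $\lesssim\exp(-cn^{a\wedge1})$ for some $c>0$.
\end{remark}

\begin{remark}[Computation]\label{rem:svm}
Computing $\hat f_n$ is a combinatorial problem. Appendix \ref{app:svm} shows that a vote of nine suitably tuned support vector machines attains \eqref{eq:rate} with $d(\kappa)$ replaced by $d_1(\kappa)=\sum_j(1\wedge\theta_j/\kappa)$. This convex method is optimal whenever $d_1\lesssim d$, as for polynomially or geometrically decaying eigenvalues. It also attains (i)--(iii).
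\end{remark}

\subsection{Proof Overview}
The proof of Theorem \ref{thm:main} has three steps.

\textbf{Step (i): Approximation.} Split each curve into a leading part of dimension about $d(\kappa)$ and a remainder. A support vector machine trained on the leading parts has small error. Its dual coefficients, applied to the whole curves, give a function of the form \eqref{eq:class}. A bound on sparse sums shows that the remainders contribute little. The split is used only in the analysis.

\textbf{Step (ii): Estimation.} The features are independent of the sample that fits them. The complexity of \eqref{eq:class} therefore involves inner products of independent remainders, which are governed by squared eigenvalues. This gives a slow-rate bound on each fixed event, and voting turns these bounds into a fast rate.

\textbf{Step (iii): Lower Bound.} Write $\mu=v+z$, where $\|C^{-1/2}v\|^2\lesssim D(\kappa)$ and $z$ is short and orthogonal to $\mu$. The moment bound lets the noise cancel $v$ with probability of order $D(\kappa)^{-q/2}$. Classifying these rare curves requires learning $z$, and this takes of order $d(\kappa)$ of them.

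\section{Conclusion and Discussion}\label{sec:conc}
The two sequences in the Delaigle--Hall condition determine the minimax rate of perfect classification under a moment bound. The obstacle to fast convergence is that the informative directions may be visible only in rare curves. Compactness and light tails do not remove this obstacle, whereas anti-concentration does.

Theorem \ref{thm:main} is sharp for each pair $(\mu,C)$, while Theorem \ref{thm:poly} is sharp over the polynomial classes \eqref{eq:poly}. We have not determined the rate for each pair under Assumptions \ref{as:cov}--\ref{as:anti}. We also do not know whether a polynomial-time classifier attains \eqref{eq:rate} for every spectrum.

\begin{thebibliography}{99}
\bibitem{a1} Aden-Ali, I., H{\o}gsgaard, M. M., Larsen, K. G. and Zhivotovskiy, N. (2024). Majority-of-three: the simplest optimal learner? arXiv:2403.08831.
\bibitem{a2} Antos, A. and Lugosi, G. (1998). Strong minimax lower bounds for learning. \textit{Mach. Learn.} 30, 31--56.
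\bibitem{a3} Balcan, M.-F., Blum, A. and Srebro, N. (2008). A theory of learning with similarity functions. \textit{Mach. Learn.} 72, 89--112.
\bibitem{a4} Berrendero, J. R., Cuevas, A. and Torrecilla, J. L. (2018). On the use of reproducing kernel Hilbert spaces in functional classification. \textit{J. Amer. Statist. Assoc.} 113, 1210--1218.
\bibitem{a5} Catoni, O. and Giulini, I. (2017). Dimension-free PAC-Bayesian bounds for matrices, vectors, and linear least squares regression. arXiv:1712.02747.
\bibitem{a6} Delaigle, A. and Hall, P. (2012). Achieving near perfect classification for functional data. \textit{J. R. Stat. Soc. B} 74, 267--286.
\bibitem{a7} Gadat, S., Gerchinovitz, S. and Marteau, C. (2020). Optimal functional supervised classification with separation condition. \textit{Bernoulli} 26; arXiv:1801.03345.
\bibitem{a8} Hutter, M. (2021). Learning curve theory. arXiv:2102.04074.
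\bibitem{a9} Jun, K.-S., Cutkosky, A. and Orabona, F. (2019). Kernel truncated randomized ridge regression: optimal rates and low noise acceleration. arXiv:1905.10680.
\bibitem{a10} Ledoux, M. and Talagrand, M. (1991). \textit{Probability in Banach Spaces}. Springer.
\bibitem{a11} Meister, A. (2016). Optimal classification and nonparametric regression for functional data. \textit{Bernoulli} 22; arXiv:1603.09130.
\bibitem{a12} Mendelson, S. (2015). Learning without concentration. \textit{J. ACM} 62.
\bibitem{a13} Minsker, S., Ndaoud, M. and Shen, Y. (2021). Minimax supervised clustering in the anisotropic Gaussian mixture model: a new take on robust interpolation. arXiv:2111.07041.
\bibitem{a14} Sabato, S., Srebro, N. and Tishby, N. (2013). Distribution-dependent sample complexity of large margin learning. \textit{J. Mach. Learn. Res.} 14, 2119--2149.
\bibitem{a15} Vapnik, V. (1998). \textit{Statistical Learning Theory}. Wiley.
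\bibitem{a16} Wakayama, T. and Imaizumi, M. (2024). Fast convergence on perfect classification for functional data. \textit{Statist. Sinica} 34, 1801--1819; arXiv:2104.02978.
\bibitem{a17} Wang, S., Shang, Z., Cao, G. and Liu, J. S. (2021). Optimal classification for functional data. arXiv:2103.00569.
\end{thebibliography}

\appendix

\section{Proof of the Upper Bound in Theorem \ref{thm:main}}\label{app:upper}

\subsection{Additional Notation}
Here $n$ denotes the size of one subsample, which changes only the constants. Constants depend only on $q$. We absorb $U$ into $(\mu,C)$, and $C$ need not be strictly positive.

Fix $\kappa>0$ and write $D=D(\kappa)$. Define $w_\kappa=(C\vee\kappa)^{-1}\mu/D$ and $f_\kappa(x)=\ip{w_\kappa}{x-\bar\mu}$. Then
\begin{equation}\label{eq:oracle}
f_\kappa(X)=Y+\ip{w_\kappa}{\xi},\qquad\|w_\kappa\|_C^2\le1/D,\qquad\|w_\kappa\|^2\le1/(\kappa D).
\end{equation}
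Let $F$ be the span of $\bar\mu$, $\mu$ and the $\phi_j$ with $\theta_j\ge\kappa$. It contains $w_\kappa$, and $\dim F\le d(\kappa)+2$. Let $Q$ be the projection onto $F^\perp$. Put $V=QX=Q\xi$ and $\Gamma=QCQ$. Then $\Gamma$ has operator norm at most $\kappa$, $\tr\Gamma\le\kappa d_1(\kappa)$ and $\tr\Gamma^2\le\kappa^2d(\kappa)$. Assumption \ref{as:mom}, and the triangle inequality in $L^{q/2}$ over an orthonormal basis, give
\begin{equation}\label{eq:V}
\|\ip{w}{V}\|_{L^q}\le\|w\|_\Gamma,\qquad\big\|\|V\|\big\|_{L^q}^2\le\tr\Gamma,\qquad\big\|\|V\|_\Gamma\big\|_{L^q}^2\le\tr\Gamma^2.
\end{equation}
Finally, let $\psi(u)=1\wedge(1-u)_+$, and let $\zeta_1,\zeta_2,\dots$ be independent standard normal variables.

\subsection{Technical Lemmas}
The first lemma follows the decomposition of Sabato et al.\ (2013), restricted to an event.

\begin{lemma}\label{lem:dev}
Let $\mG$ be a linear space of functions of $z=(x,y)$ of dimension at most $k$. Let $\mH$ be a class of such functions, possibly random but independent of $Z_1,\dots,Z_n$. Suppose that a fixed set $B$ satisfies
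\begin{equation}\label{eq:width}
E\sup_{h\in\mH}\sum_{i=1}^n\zeta_i\mone_B(Z_i)h(Z_i)\le\sqrt{knP(B)}.
\end{equation}
Then $E\sup_{u\in\mG+\mH}(P-P_n)\{\mone_B\psi(u)\}\lesssim P(B)^{3/4}(k/n)^{1/4}$.
\end{lemma}

\begin{proof}
Condition on the sample and on $\mH$. Let $M$ be the number of $Z_i$ in $B$, and let $W$ be the conditional expectation of the supremum in \eqref{eq:width}. View $\mH$ as a subset of $\R^M$. By Sudakov's inequality (Ledoux and Talagrand, 1991, Theorem 3.18), it has a Euclidean $\varepsilon$-net of log-cardinality $\lesssim W^2/\varepsilon^2$. Take $\varepsilon=\sqrt W$; if $W=0$, the set is a point. Replacing $h$ by its net point $h_0$ changes any signed sum of the values $\psi(g+h)$ by at most $\sqrt{MW}$.

Now $\psi(u)=\int_0^1\mone\{u<\tau\}\,d\tau$. For fixed $h_0$ and $\tau$, the sets $\{g+h_0<\tau\}$, $g\in\mG$, have VC dimension at most $k$. By Sauer's lemma they have at most $\exp(2\sqrt{kM})$ traces on $M$ points. The maximal inequality for finite classes therefore bounds the expected Rademacher supremum by a multiple of
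\[
\sqrt{MW}+\sqrt{M(W+\sqrt{kM})}\lesssim\sqrt{MW}+M^{3/4}k^{1/4}.
\]
Since $EM=nP(B)$ and $EW\le\sqrt{knP(B)}$, this has expectation $\lesssim(nP(B))^{3/4}k^{1/4}$. Symmetrization completes the proof.
\end{proof}

\begin{lemma}\label{lem:vote}
Suppose that \eqref{eq:width} holds whenever $P(B)\ge k/n$. Let $\tilde f$ be a data-dependent function such that $(x,y)\mapsto y\tilde f(x)$ lies in $\mG+\mH$ and $EP_n\psi(Y\tilde f(X))\le k/n$. Then the vote of nine independent copies of $\tilde f$ has expected error $\lesssim k/n$.
\end{lemma}

\begin{proof}
Let $\pi(x,y)=\Pr(y\tilde f(x)\le0)$. For $\delta\in(0,1)$, the set $B=\{\pi>\delta\}$ is not random. Either $P(B)<k/n$, or Lemma \ref{lem:dev} gives
\[
\delta P(B)\le EP\{\mone_B\psi(Y\tilde f(X))\}\lesssim k/n+P(B)^{3/4}(k/n)^{1/4}.
\]
In both cases $P(B)\lesssim\delta^{-4}k/n$. The vote errs only if at least five copies err. Its expected error is thus at most $\binom95E\pi(Z)^5=630\int_0^1\delta^4P(\pi>\delta)\,d\delta\lesssim k/n$.
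\end{proof}

The next proof uses Gaussian smoothing, as in Catoni and Giulini (2017), with a different variance at each level.

\begin{lemma}\label{lem:sparse}
Let $s\ge1$, and let $W,W_1,\dots,W_n$ be i.i.d.\ in a separable Hilbert space. Suppose that $\|W\|\le\sqrt s$, that $E(\|W\|/\sqrt s)^q\le s/n$, and that $E|\ip{u}{W}|^q\le s/n$ for $\|u\|\le1$. Then
\[
M=\sup\Big\{\Big\|\sum_jc_jW_j\Big\|:\ \max_j|c_j|\le1,\ \sum_j|c_j|\le s\Big\}
\]
satisfies $\|M\|_{L^q}\lesssim s$.
\end{lemma}

\begin{proof}
By projection and monotone convergence, we may assume that the dimension is finite. Let $x$ range over the powers of two in $[1,\sqrt s]$. Put $N_x(u)=\#\{j:|\ip{u}{W_j}|>x\}$ and $\pi_x(u)=\Pr(|\ip{u}{W}|>x)$. Let $g\sim N(0,x^{3/2}s^{-1}I)$ be independent of the $W_j$, and define
\[
\Lambda_x=\log E_g\exp\{N_x(g)-2n\pi_x(g)\}.
\]
The binomial moment generating function gives $E\exp\Lambda_x\le1$, so $\|(\Lambda_x)_+\|_{L^q}\lesssim1$.

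By symmetry of $g$, we have $N_x(u)\le2E_gN_x(u+g)$. The Kullback--Leibler divergence of the law of $u+g$ from that of $g$ is $s\|u\|^2/(2x^{3/2})$. Hence the Donsker--Varadhan inequality gives, simultaneously for all $\|u\|\le1$,
\[
N_x(u)\le4nE_g\pi_x(u+g)+sx^{-3/2}+2\Lambda_x.
\]
Markov's inequality with orders $q$ and $3q$ yields
\begin{align*}
E_g\pi_x(u+g)&\le\Pr(|\ip{u}{W}|>x/2)+\Pr(|\ip{g}{W}|>x/2)\\
&\lesssim x^{-q}s/n+x^{-3q/4}E(\|W\|/\sqrt s)^{3q}\lesssim x^{-3/2}s/n.
\end{align*}
Grouping the terms of $\sum_jc_j\ip{u}{W_j}$ by the size of $|\ip{u}{W_j}|$, we obtain
\[
M\le s+\sum_x2x\sup_{\|u\|\le1}N_x(u)\lesssim s+\sum_xx(\Lambda_x)_+.
\]
Since $\sum_xx\le2\sqrt s$, the claim follows.
\end{proof}

\subsection{Full Proof}
Put $s=\lceil nD^{-q/2}+d(\kappa)\rceil$. We prove, for every $\kappa>0$, that
\begin{equation}\label{eq:upper}
E\,R(\hat f_n)\lesssim s/n.
\end{equation}
This gives the upper bound, because $d(\kappa)\ge1$ for $\kappa\le\theta_1$. We may assume $s\le n$. Set $t=(n/s)^{1/q}$ and $A=5/(\kappa t^2)$, and note that $t^2\le D$. Fix one pair $(J,I)=(J_l,I_l)$.

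\textbf{(i) Approximation.} Let
\[
G=\{Yf_\kappa(X)\ge1/2,\ \|V\|_\Gamma\le t\kappa\sqrt s\}.
\]
By \eqref{eq:oracle} and \eqref{eq:V}, $P(G^c)\le(2^q+1)s/n$. For a constant $L>0$, put $u=Y(X-V,L)\in F\oplus\R$ and $w^*=2(w_\kappa,-\ip{w_\kappa}{\bar\mu}/L)$. Then $\ip{w^*}{u}\ge1$ on $G$. Choose $L$ so large that $\|w^*\|^2\le A$.

Let $\hat w$ be the unique minimizer over $F\oplus\R$ of
\[
\frac12\|w\|^2+\frac As\sum_{j\in J:\,Z_j\in G}(1-\ip{w}{u_j})_+.
\]
The optimality conditions give $\hat w=\sum_j\alpha_ju_j$ with $0\le\alpha_j\le A/s$. Here $\alpha_j=0$ if $Z_j\notin G$ or $\ip{\hat w}{u_j}>1$, and $\alpha_j=A/s$ if $Z_j\in G$ and $\ip{\hat w}{u_j}<1$. Comparing the objective with its value at $w^*$, we get
\[
\sum_j\alpha_j=\|\hat w\|^2+\frac As\sum_{j:\,Z_j\in G}(1-\ip{\hat w}{u_j})_+\le\|w^*\|^2\le A.
\]
Choose $(\alpha_j)$ to be a vertex of the polytope of these representations. At most $\dim F+1\le s+3$ coefficients lie strictly between $0$ and $A/s$, and at most $s$ equal $A/s$.

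We now use the leave-one-out argument for support vectors (Vapnik, 1998). If $Z_j\in G$ and $\alpha_j=0$, then $\ip{\hat w}{u_j}\ge1$, and deleting $Z_j$ does not change $\hat w$. Applying this to $n+1$ exchangeable observations shows that a new observation satisfies
\[
\Pr(Z\in G,\ \ip{\hat w}{u}<1)\le(2s+3)/(n+1).
\]

Define $f^\circ(x)=2\sum_j\alpha_jY_j(\ip{X_j}{x}+L^2)$. It has the form \eqref{eq:class} with $\|c\|_{(s)}\le2A$, and
\[
Yf^\circ(X)=2\ip{\hat w}{u}+2Y\ip{v}{V},\qquad v=\sum_j\alpha_jY_jV_j.
\]
By \eqref{eq:V}, the vectors $W_j=\mone_G(Z_j)\Gamma^{1/2}V_j/(t\kappa)$ satisfy the hypotheses of Lemma \ref{lem:sparse}, and $\|v\|_\Gamma\le5M/(st)$. Hence
\[
\Pr(|\ip{v}{V}|>1/2)\le2^qE\|v\|_\Gamma^q\lesssim t^{-q}=s/n.
\]
Together these bounds give $\Pr(Yf^\circ(X)<1)\lesssim s/n$.

\textbf{(ii) Estimation.} If $\|c\|_{(s)}\le2A$, then $yf(x)$ lies in $\mG+\mH$. Here $\mG$ consists of $y$ times the affine functions of $x-Qx$, so $\dim\mG\le s+3$, and
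\[
\mH=\Big\{y\sum_{j\in J}c_j\ip{V_j}{Qx}:\ \|c\|_{(s)}\le2A\Big\}.
\]
Let $P(B)\ge s/n$ and $S=\sum_{i\in I}\zeta_i\mone_B(Z_i)Y_iV_i$. By H\"older's inequality, the supremum in \eqref{eq:width} is at most $2As^{-1/q}(\sum_{j\in J}|\ip{V_j}{S}|^q)^{1/q}$. Since the sample $J$ is independent of $S$, its expectation is at most $2At\,E\|S\|_\Gamma$. Moreover,
\[
E\|S\|_\Gamma^2=nE[\mone_B\|V\|_\Gamma^2]\le nP(B)^{1-2/q}\kappa^2s\le nP(B)t^2\kappa^2s.
\]
So \eqref{eq:width} holds with $k=100s$.

Let $m_l$ be the least value of $\#\{i\in I_l:Y_if(X_i)<1\}$ over $\|c\|_{(s)}\le2A$. Step (i) gives $Em_l\lesssim s$. The functions $f_{l,s,m_l}$, $l\le9$, are i.i.d.\ and satisfy $\|c\|_{(s)}\le2A$. Put $\iota^*=(s,m_1,\dots,m_9)$. Then $E|\iota^*|\lesssim s$, and Lemma \ref{lem:vote} with $k$ a large multiple of $s$ gives $E\,R(g_{\iota^*})\lesssim s/n$.

\textbf{(iii) Selection.} Condition on all subsamples except $I_0$, and let $N_\iota$ count the errors of $g_\iota$ on $I_0$. We have $E\exp\{nR(g_\iota)/2-N_\iota\}\le1$ and $\sum_\iota\exp(-|\iota|)\le\exp(5)$. By Jensen's inequality, $E\max_\iota\{nR(g_\iota)/2-N_\iota-|\iota|\}\le5$. The definition of $\hat\iota$ now gives
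\[
\tfrac n2E\,R(\hat f_n)\le5+nR(g_{\iota^*})+|\iota^*|.
\]
Taking the remaining expectation proves \eqref{eq:upper}. \qed

\section{Proof of the Lower Bound in Theorem \ref{thm:main}}

Let $C$ be strictly positive. Given $\kappa$, write $D=D(\kappa)$ and $\mu=\mu'+\mu''$, where $\mu'$ is the component in the span of the $\phi_j$ with $\theta_j\ge\kappa$.

\begin{lemma}\label{lem:hide}
Let $\kappa,\lambda,p>0$ satisfy $0<\|\mu''\|\le\|\mu'\|$, $d(\lambda)\ge48$ and $p\le1\wedge d(\lambda)/(50n)$. There are a vector $v$ and a centred Gaussian vector $\eta$ satisfying
\[
\ip{w}{v}^2\le4D\|w\|_C^2,\qquad E\ip{w}{\eta}^2\le(8\kappa D/\lambda)\|w\|_C^2\qquad\text{for all }w,
\]
with the following property. Let $Y$ be a fair sign, let $\omega$ equal $\pm1$ with probability $p/2$ each and $0$ otherwise, and let $Y,\omega,\eta$ be independent. Then every classifier has expected error at least $p/16$ under
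\[
X=U\{Y\mu+\omega(\eta-v)\}
\]
for some orthogonal $U$.
\end{lemma}

\begin{proof}
\textbf{Construction.} Put $v=(1+\|\mu''\|^2/\|\mu'\|^2)\mu'$ and $z=\mu-v$. Then $v$ satisfies the stated bound, $z\perp\mu$, and $0<\|z\|^2\le2\|\mu''\|^2\le2\kappa D$.

Let $m=\lfloor d(\lambda)/12\rfloor$ and $L=2m+6$, so that $3(L+2)\le d(\lambda)$. Divide the eigenfunctions into consecutive blocks of length $L+2$. In the span of block $l$, choose an $L$-dimensional subspace $E_l$ orthogonal to $\mu$ and $z$. Put $\gamma_l=(8\kappa D/\lambda)(\theta_{l(L+2)}\wedge\lambda)$. By monotonicity,
\[
(L+2)\sum_{l\ge1}(\theta_{l(L+2)}\wedge\lambda)^2\ge\lambda^2\{d(\lambda)-L-2\}\ge2\lambda^2(L+2).
\]
We can therefore keep finitely many blocks with $\Sigma:=\sum_l\gamma_l^2\ge(8\kappa D)^2\ge16\|z\|^4$. Let $\eta$ have independent components $N(0,\gamma_lI)$ in these $E_l$. It satisfies the stated bound.

The orthogonal complement of $\mu$ and the retained $E_l$ is infinite-dimensional and contains $z$. In it, write $z=\sum_lz_l$ with mutually orthogonal $z_l$ and $\|z_l\|^2=\|z\|^2\gamma_l^2/\Sigma$. The numbers $\delta_l=\|z_l\|^2/\gamma_l$ satisfy
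\begin{equation}\label{eq:delta}
\sum_l\delta_l^2=\|z\|^4/\Sigma\le1/16.
\end{equation}
Draw $U$ by taking independent Haar orthogonal maps on the spaces $E_l\oplus\R z_l$, and the identity elsewhere. Then $U\mu=\mu$, and
\[
X=(Y-\omega)\mu+\omega U(z+\eta).
\]

\textbf{Reduction.} Consider the event that the test observation has $\omega=Y$ and at most $m$ training observations have $\omega_i\ne0$. It is independent of $Y$, of $U$ and of the Gaussian vectors. Since $np/(m+1)\le1/2$, its probability is at least $p/4$. It suffices to show that the error on this event, averaged over $U$, is at least $1/4$.

Reveal $\mu$ and all the $\omega_i$, and supply extra curves if fewer than $m$ are informative. By symmetry of $\eta$, the task becomes to guess $Y$ from
\[
U(z+\eta_1),\ \dots,\ U(z+\eta_m),\ U(Yz+\eta_0).
\]
Given $Y$, the blocks are independent. By Haar invariance, the Gram matrix of the $m+1$ vectors is sufficient in each block.

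\textbf{One block.} Drop the index $l$ and divide the Gram matrix by $\gamma_l$. Its training part is $\delta\mone\mone^\top+W$, where $W$ is an $m\times m$ standard Wishart matrix with $L$ degrees of freedom. Its other entries are
\[
Y\delta\mone+W^{1/2}g\qquad\text{and}\qquad\delta+\|g\|^2+\chi,
\]
where $g\sim N(0,I_m)$, $\chi\sim\chi^2_{L-m}$ and $W$ are independent. Put $h=\delta W^{-1/2}\mone$ and $g'=g+Yh$. Given $W$, these entries are in one-to-one correspondence with
\[
(g',\ \chi-2Y\ip{g'}{h}),\qquad g'\sim N(Yh,I_m).
\]

Let $H$ be the Hellinger distance, defined as the $L^2$ distance between square roots of densities. For either value of $Y$, changing the law of $g'$ to $N(0,I_m)$ moves the law of this pair by at most $\|h\|/2$ in $H$. After this change, the two laws differ by a shift $4\ip{g'}{h}$ of $\chi$. The Fisher information for the location of $\chi$ is $1/\{2(L-m-4)\}\le1/4$. A shift by $x$ therefore costs at most $x^2/16$ in $H^2$, and the two changed laws are within $\|h\|$ of each other.

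Thus $H\le2\|h\|$ given $W$. Since $EW^{-1}=I/(L-m-1)$, averaging over $W$ gives $H^2\le4\delta^2$.

\textbf{Conclusion.} The quantity $H^2$ is subadditive over independent blocks. By \eqref{eq:delta}, the laws under $Y=1$ and $Y=-1$ satisfy $H\le1/2$. Their total variation distance is then at most $1/2$, and every guess errs with probability at least $1/4$.
\end{proof}

For large $n$, choose $\kappa=\kappa_n\le\theta_1$ with $D(\kappa)^{-q/2}=d(\kappa)/n$. Then $\kappa_n\to0$, so $D\to\infty$, $d(\kappa_n)\to\infty$ and $\|\mu''\|\to0$. The Delaigle--Hall condition gives $\mu''\ne0$. Hence, for large $n$, Lemma \ref{lem:hide} applies with $\lambda=\kappa$ and $p=(25qD)^{-q/2}$. Its noise satisfies
\[
\|\omega\ip{w}{\eta-v}\|_{L^q}\le p^{1/q}(\sqrt{8qD}+2\sqrt D)\|w\|_C\le\|w\|_C.
\]
Since $r_n\le2D^{-q/2}$, we obtain $\mR_n(\mP_q(\mu,C))\ge(25q)^{-q/2}r_n/32$.

For $q=2$, let $C_0\preceq C$ be the covariance of this noise. With probability $\varepsilon$, replace the noise by a centred Gaussian vector with covariance $\{C-(1-\varepsilon)C_0\}/\varepsilon$. The covariance becomes exactly $C$, and every expected error changes by at most $(n+1)\varepsilon$. Let $\varepsilon\to0$. \qed

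\section{Proof of Theorem \ref{thm:poly} and Proposition \ref{prop:fixed}}

Write $\nu=a/\alpha\in(0,1)$. Except in the proof of Remark \ref{rem:svm}, constants may depend on $\alpha,a,q,\gamma,K$, and $n$ is large. The constants used to verify \eqref{eq:poly} for our constructions do not depend on $K$. Let $e_0,e_1,\dots$ be the trigonometric basis. Part (i) follows from \eqref{eq:upper}, Theorem \ref{thm:main} and Example \ref{ex:poly}.

The Cauchy--Schwarz inequality gives
\begin{equation}\label{eq:CS}
D(\lambda)\ge\ip{w}{\mu}^2/(\|w\|_C^2+\lambda\|w\|^2)\qquad(w\ne0).
\end{equation}
In particular, suppose that $\mu=e_0$ and that some $\kappa\le1$ and $w$ satisfy
\begin{equation}\label{eq:two}
\|e_0\|_C^2\lesssim\kappa^\nu,\qquad\ip{w}{e_0}=1,\qquad\|w\|_C=0,\qquad\|w\|^2\lesssim\kappa^{\nu-1}.
\end{equation}
Then $D(\lambda)\gtrsim\lambda^{-\nu}$ for all $\lambda\le1$. To see this, apply \eqref{eq:CS} to $e_0$ when $\lambda\ge\kappa$ and to $w$ when $\lambda<\kappa$.

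\subsection{Voting Support Vector Machines}\label{app:svm}

\begin{lemma}\label{lem:svm}
Let $0<D_0\le D(\kappa)$ and $k\ge1$. Let $F$ be any subspace such that $E[\operatorname{dist}(X,F)^2\mid B]\le\tau$ whenever $P(B)\ge k/n$. Suppose that, for some $r\ge1$,
\[
\dim F+\frac{\tau}{\kappa D_0}+nE|2\ip{w_\kappa}{\xi}|^r\lesssim k.
\]
Let $\tilde f$ minimize $\sum_i(1-Y_if(X_i))_+$ over $f=c_0+\ip{w}{\cdot}$ with $\|w\|^2\le4/(\kappa D_0)$. Then the vote of nine independent copies of $\tilde f$ has expected error $\lesssim k/n$.
\end{lemma}

\begin{proof}
By \eqref{eq:oracle}, $2f_\kappa$ is feasible and its hinge loss is at most $|2\ip{w_\kappa}{\xi}|^r$. The hinge loss dominates $\psi$, so $EP_n\psi(Y\tilde f(X))\lesssim k/n$. Split $w$ along $F$ and $F^\perp$. For the second part, the left side of \eqref{eq:width} is at most $\{4\tau nP(B)/(\kappa D_0)\}^{1/2}$. Apply Lemma \ref{lem:vote} with a large multiple of $k$.
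\end{proof}

For Remark \ref{rem:svm}, take $F$ as in Appendix \ref{app:upper}, $D_0=D(\kappa)$, $r=q$ and $k=nD_0^{-q/2}+d_1(\kappa)$. H\"older's inequality and \eqref{eq:V} allow $\tau=(n/k)^{2/q}\tr\Gamma\le D_0\kappa d_1(\kappa)$, as required.

\subsection{Bounded Entropy}
\textbf{Upper bound.} If $\alpha>a+1$, use (i). Otherwise, cover $\mathcal X$ by at most $n^{(1-\nu)/2}$ balls of radius $\varepsilon\asymp(\log n)^{-1/\gamma}$, and let $F$ be the span of their centres. Apply Lemma \ref{lem:svm} with $\tau=\varepsilon^2$, $\kappa=\varepsilon^2/n$, $D_0=\kappa^{-\nu}/K$, $r=2$ and $k=n\kappa^\nu$. The error is $\lesssim\kappa^\nu\asymp\rho_n$.

\textbf{Lower bound and Proposition \ref{prop:fixed}.} We use a missing-mass model similar to that of Hutter (2021). For $j\ge1$, define
\[
\varrho_j^2=j^{a+1-\alpha}\wedge(1+\log j)^{-2/\gamma},\qquad\tau_j=(\varrho_j^2/j)^{1/(1-\nu)},\qquad p_j=c\,\tau_j^\nu/j,
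\]
where $c$ makes $\sum_jp_j=1$. Let $J$ have law $(p_j)$, independently of a fair sign $Y$. For a sequence of signs $\sigma$, define $P_\sigma$ by
\[
X=Y\sigma_J\varrho_Je_{J-1}.
\]
At most $\exp(\varepsilon^{-\gamma})$ of the $\varrho_j$ are at least $\varepsilon$, so Assumption \ref{as:cov} holds.

Let $C$ be the common class covariance. It is dominated by the total covariance, whose eigenvalues are $p_j\varrho_j^2=c\tau_j\le cj^{-\alpha}$. It is strictly positive, because $\|w\|_C=0$ forces $\sigma_j\varrho_j\ip{w}{e_{j-1}}$ to be constant in $j$, and hence zero.

For $\lambda\le1$, take $w=\sum_{\tau_j\ge\lambda}\sigma_je_{j-1}/\varrho_j$. Then $\ip{w}{YX}=\mone\{\tau_J\ge\lambda\}$, so $\ip{w}{\mu}\ge p_1$. Since $j\tau_j$ is non-increasing,
\[
\|w\|_C^2\le\sum_{\tau_j<\lambda}p_j\lesssim\lambda^\nu,\qquad\lambda\|w\|^2=\lambda\sum_{\tau_j\ge\lambda}\tau_j^{\nu-1}/j\lesssim\lambda^\nu.
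\]
By \eqref{eq:CS}, $P_\sigma\in\mQ_2^{\rm cov}$.

The test index $J$ is absent from the training sample with probability $M_n=\sum_jp_j(1-p_j)^n$. Choose $j_n$ with $p_{j_n}\asymp1/n$. Since $p_j\asymp1/n$ for $j_n\le j\le2j_n$, we have $M_n\gtrsim j_np_{j_n}$. If $\alpha>a+1$, then $p_j\asymp j^{-a-1}$ and $j_np_{j_n}\asymp\rho_n$. Otherwise $\log j_n\asymp\log n$, and
\[
j_np_{j_n}\asymp(p_{j_n}\varrho_{j_n}^2)^\nu\asymp\rho_n.
\]

Let $\epsilon_n(\sigma)\le M_n$ be the probability that $J$ is absent and the classifier errs. Draw the $\sigma_j$ as independent fair signs. When $J$ is absent, $Y$ is independent of $X$ and the training sample. Hence $E_\sigma\epsilon_n(\sigma)\ge M_n/2$, which proves the lower bound in (ii). As in Antos and Lugosi (1998), Fatou's lemma gives $E_\sigma\limsup_n\epsilon_n(\sigma)/M_n\ge1/2$, which proves (a). The inner products of the curves do not depend on $\sigma$, which proves (b).

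We also check the claim in Remark \ref{rem:exp}. Wakayama and Imaizumi define their discriminants through the total covariance of $X$. Here these discriminants are multiples of the vectors $w$ above. The ratio in their definition of the Delaigle--Hall condition equals $4\Pr(J\le M)/\Pr(J>M)$, which diverges as $M\to\infty$. The covariance functions are bounded, and every ball centred in the support has positive mass. Finally, the Gaussian kernel space interpolates any finite set of atoms, so the infimum of $R$ over it is zero.

\subsection{Sub-Gaussian Tails}
Write $\ell=\log n$.

\textbf{Upper bound.} Choose $\kappa\asymp\ell^{-1/\nu}$ so that $D_0=\kappa^{-\nu}/K=16\ell$. Then $E|2\ip{w_\kappa}{\xi}|^\ell\le8^{-\ell/2}\le1/n$. Let $k=\lceil\ell^b\rceil$, and let $F$ be the span of $\bar\mu,\mu,\phi_1,\dots,\phi_k$. Define $V$ and $\Gamma$ from $F$ as before.

For an independent standard Gaussian vector $g$ in any finite-dimensional subspace, with projection $\Pi$, Assumption \ref{as:sg} and Gaussian concentration give
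\[
\big\|\|\Pi V\|\big\|_{L^\ell}\asymp\ell^{-1/2}\|\ip{g}{V}\|_{L^\ell}\le\big\|\|g\|_\Gamma\big\|_{L^\ell}\lesssim(k^{1-\alpha}+\ell k^{-\alpha})^{1/2}.
\]
By monotone convergence and H\"older's inequality, we may take $\tau\asymp k^{1-\alpha}+\ell k^{-\alpha}$ in Lemma \ref{lem:svm}. Since $k\asymp(\kappa\ell)^{-1/\alpha}\vee\kappa^{-1/(\alpha+1)}$, we have $\tau/(\kappa D_0)\lesssim k$. The error is therefore $\lesssim\ell^b/n$.

\textbf{Lower bound.} We use the inequality $p^{1/r}\le\sqrt{2r/\ell}$, valid for $p\le n^{-1/2}$.

First take $(\mu,C)$ from Example \ref{ex:poly}. Apply Lemma \ref{lem:hide} with $D(\kappa)=\ell/128$, $\lambda=\kappa\ell$ and $p=d(\lambda)/(50n)$. Its noise satisfies
\[
\|\omega\ip{w}{\eta-v}\|_{L^r}\le(\sqrt r/4+\sqrt r/4)\|w\|_C,
\]
so Assumption \ref{as:sg} holds. This gives a lower bound of order $\ell^{1/a-1/\alpha}/n$.

For the other exponent, put $\kappa=\ell^{-1/\nu}$, $k=\lfloor\kappa^{-1/(\alpha+1)}\rfloor$ and $\varrho^2=\ell k^{-\alpha}$. Take $Y$ and $\omega$ as in Lemma \ref{lem:hide} with $p=k/n$, and an independent uniform index $J\in\{1,\dots,k\}$. For signs $\sigma_j$, set
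\[
X=Ye_0+\omega(\varrho\sigma_Je_J-e_0).
\]
Let $z=(\varrho/k)\sum_j\sigma_je_j$, and let $\Pi$ project onto the orthogonal complement of $z$ in the span of $e_1,\dots,e_k$. Define $C$ by
\[
\|w\|_C^2=(8/\ell)\{\ip{w}{z-e_0}^2+\varrho^2\|\Pi w\|^2\}.
\]
Then $\ip{w}{\varrho\sigma_Je_J-e_0}^2\le(\ell/4)\|w\|_C^2$, so Assumption \ref{as:sg} holds. The operator $C$ has rank $k$, with $\theta_1\le16$ and $\theta_j\le8k^{-\alpha}$ for $j\ge2$. Condition \eqref{eq:two} holds with $w=e_0+\varrho^{-1}\sum_j\sigma_je_j$. Thus the model lies in $\mQ_2^{\rm sg}$.

With probability $\{k/(2n)\}(1-1/n)^n$, the test observation has $\omega=Y$ and no training curve involves $e_J$. Under fair random signs $\sigma_j$, every classifier then errs with probability at least $1/2$. This gives a lower bound of order $k/n$ and proves (iii).

\subsection{Anti-Concentration}
\textbf{Upper bound.} Put $h=1/K$, $\kappa=(\varepsilon n)^{-\alpha}$, $D_0=\kappa^{-\nu}/K$ and $\delta^2=8/(hD_0)$, where $\varepsilon>0$ is a small constant. Then $\delta^2\asymp n^{-a}$. Let $\tilde f=\tilde c_0+\ip{\tilde w}{\cdot}$ minimize $P_n(|f(X)-Y|>\delta)$ over affine $f$ with $\|w\|^2\le1/(\kappa D_0)$. By \eqref{eq:oracle}, $f_\kappa$ is feasible and $P(|f_\kappa(X)-Y|>\delta)\le h/8$.

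Split the functions $2\pm(f(x)-y)/\delta$ using the subspace $F$ of Appendix \ref{app:upper}. For $B$ the whole space, the left side of \eqref{eq:width} is at most $\{n\tr\Gamma/(\kappa D_0\delta^2)\}^{1/2}\le\{nd_1(\kappa)\}^{1/2}$. So Lemma \ref{lem:dev} applies with $k=d_1(\kappa)+4\lesssim\varepsilon n$. Note that
\[
\mone\{|u|\ge2\}\le\psi(2-u)+\psi(2+u)\le\mone\{|u|>1\}.
\]
For small enough $\varepsilon$, the bounded differences inequality now shows that, with probability at least $1-3\exp(-cn)$,
\[
P(|\tilde f(X)-Y|\ge2\delta)\le P_n(|f_\kappa(X)-Y|>\delta)+h/4\le h/2.
\]
On this event, Assumption \ref{as:anti} forces $\|\tilde w\|_C\le2\delta/h$. By Chebyshev's inequality, $P(|\ip{\tilde w}{\xi}|>4\delta h^{-3/2})\le h/4$. Each class has probability at least $h$, so it contains a point outside both exceptional sets. Evaluating at that point gives
\[
|\tilde f(\bar\mu+y\mu)-y|\le2\delta+4\delta h^{-3/2}\le1/2,\qquad y=\pm1.
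\]
Hence $R(\tilde f)\le P(|\ip{\tilde w}{\xi}|\ge1/2)\le(4\delta/h)^q\lesssim n^{-aq/2}$. Under Assumption \ref{as:sg}, the last probability is at most $\exp(-cn^a)$, which gives the final claim of Remark \ref{rem:exp}.

\textbf{Lower bound.} Put $L=2n$, $\kappa=L^{-\alpha}$ and $t=L^{a/2}$. Let $Y$ be a fair sign, let $G\sim N(0,I_L)$, and let $S$ equal $t$ with probability $t^{-q}$ and $1$ otherwise, all independent. For $g\in\R^L$, set
\[
X=Ye_0+S\eta,\qquad\eta=t^{-1}\ip{g}{G}e_0+\sqrt\kappa\sum_{j=1}^LG_je_j.
\]
Let $C$ be $2q$ times the covariance of $\eta$. Assumption \ref{as:mom} holds because $ES^q\le2$. Assumption \ref{as:anti} holds for large $K$ because $S\ge1$ and $\eta$ is Gaussian.

Suppose that $\|g\|\le2$. Then $C$ has rank $L$, with $\theta_1\le10q$ and $\theta_j\le2q\kappa$ for $j\ge2$. Since $t^{-2}=\kappa^\nu$, condition \eqref{eq:two} holds with $w=e_0-(t\sqrt\kappa)^{-1}\sum_jg_je_j$. Thus the model lies in $\mQ_q^{\rm ac}$.

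Draw $g\sim N(0,I_L/L)$. Reveal $S$ and $G$ for all observations, and also $\ip{g}{G}$ for the training observations. For the test observation, $\ip{g}{G}$ is then conditionally normal. Its variance is $L^{-1}$ times the squared distance from $G$ to the span of the $n$ training vectors. This variance has the law of $\chi^2_n/(2n)$, so it exceeds $1/4$ with probability at least $1/2$.

When $S=t$, the only remaining information about $Y$ is $Y+\ip{g}{G}$. The error averaged over $g$ is therefore at least $t^{-q}\Phi(-2)/2$, where $\Phi$ is the standard normal distribution function. Subtracting $\Pr(\|g\|>2)\le\exp(-n)$ gives $\mR_n(\mQ_q^{\rm ac})\gtrsim n^{-aq/2}$, which proves (iv). \qed

\end{document}
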